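# Fast Spectral Clustering with an Elementary Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2027) gives a fast spectral clustering algorithm whose misclassified volume is $O(\mathrm{vol}(G)/\Upsilon(k))$. Its analysis combines coresets, the Nyström method, eigenvector perturbation, and the theory of spectral $k$-means. We reprove the result with a better running time and none of these tools. The proof rests on one identity for projections and three short lemmas, all proved here. We also make explicit an eigenvalue condition used in the original running time analysis, and show that it can be removed at an additive cost of $kn\log^{2+o(1)}n$.

## 1 Introduction

A spectral clustering algorithm splits a graph $G$ into $k$ parts in two stages:

1. Map the vertices to $\mathbb R^k$ using a low eigenspace of the normalized Laplacian.
2. Round the resulting points to a partition.

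When the optimal clusters have comparable volumes, Macgregor & Sun (2022) bound the misclassified volume by $O(\mathrm{vol}(G)/\Upsilon(k))$, where $\Upsilon(k)$ measures how pronounced the clusters are. Anonymous (2027) obtains this bound without computing the eigenspace exactly. That proof analyzes the first stage at length and imports the analysis of the second. This suggests a question:

*Can both stages be analyzed from first principles in about two pages?*

We show that they can, using the power method and a greedy choice of balls. The main point is to compare the projection onto the computed subspace with the projection onto the cluster indicators, one column at a time. After rescaling, the columns of the first are the embedded vertices, and the columns of the second are $k$ *exactly orthogonal* centers. The centers are therefore automatically separated, and a volume count finishes the proof.

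### 1.1 Related Work

The parameter $\Upsilon(k)$ and the quadratic form estimate in Section 2.3 are due to Peng et al. (2017). The symmetric use of that estimate is the structure theorem of Macgregor & Sun (2022). Bach & Jordan (2006) and Sinop (2016) also treat rounding as a comparison of subspaces.

Powering a Gaussian matrix is a standard technique (Halko et al., 2011). It is applied to spectral clustering by Boutsidis et al. (2015), who bound the $k$-means cost, and by Kolev & Mehlhorn (2015), who need a gap that grows with $k$. Macgregor (2023) uses fewer vectors, but needs $\Upsilon(k)=\Omega(\log n)$. Our Lemma 4.1 is the classical convergence argument for subspace iteration (Saad, 2011), specialized to a Gaussian start.

The greedy rounding comes from Dey et al. (2019), who also give a fast randomized version, and from Gao et al. (2017). Their analyses are the closest to ours, and we take from Dey et al. the idea of matching a cluster to the first ball that touches it. Their count loses a factor of $k$. The hypothesis of Gao et al., who study block models, keeps the total error below the size of one cluster. Neither suffices for constant $\Upsilon(k)$ and large $k$, and Lemma 4.3 avoids both restrictions.

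## 2 Preliminaries

### 2.1 Notation

Let $G=(V,E,w)$ be an undirected graph with positive edge weights, $n$ vertices, $m$ edges, and no isolated vertex, so that $n\le 2m$. Fix $2\le k<n$. We write $d(u)$ for the weighted degree of $u$, and set $\mathrm{vol}(S)\triangleq\sum_{u\in S}d(u)$ and $\mathrm{vol}(G)\triangleq\mathrm{vol}(V)$.

With $D$ and $A$ the degree and adjacency matrices, the normalized Laplacian is $\mathcal L\triangleq I-D^{-1/2}AD^{-1/2}$. It has eigenvalues $0=\lambda_1\le\dots\le\lambda_n\le2$, orthonormal eigenvectors $f_1,\dots,f_n$, and quadratic form

$$x^\top\mathcal Lx=\sum_{\{u,v\}\in E}w(u,v)\left(\frac{x(u)}{\sqrt{d(u)}}-\frac{x(v)}{\sqrt{d(v)}}\right)^2 .$$

Let $F\triangleq[f_1,\dots,f_k]$. For a matrix $X$, let $\mathrm{dist}(y,X)$ be the Euclidean distance from $y$ to the column span of $X$. Running times count exact real operations, and drawing a uniform or Gaussian number has unit cost.

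### 2.2 Spectral Clustering

The conductance of $S$ is $\Phi(S)\triangleq w(S,V\setminus S)/\min\{\mathrm{vol}(S),\mathrm{vol}(V\setminus S)\}$. The optimal clusters $S_1,\dots,S_k$ form a partition into nonempty sets minimizing $\max_i\Phi(S_i)$, and $\rho$ denotes this minimum. They are *almost-balanced* if every $\mathrm{vol}(S_i)$ lies between $\mathrm{vol}(G)/(2k)$ and $2\,\mathrm{vol}(G)/k$. Define

$$\Upsilon=\Upsilon(k)\triangleq\frac{\lambda_{k+1}}{\rho},\qquad \gamma\triangleq\frac{2-\lambda_{k+1}}{2-\lambda_k}.$$

If $\rho=0<\lambda_{k+1}$, the clusters are the $k$ connected components, which a graph search finds exactly. We therefore assume $\rho>0$.

Let $\chi_i$ be the indicator vector of $S_i$, let $\bar g_i\triangleq D^{1/2}\chi_i/\sqrt{\mathrm{vol}(S_i)}$, and let $H\triangleq[\bar g_1,\dots,\bar g_k]$. The columns of $H$ are orthonormal, and

$$\bar g_i^\top\mathcal L\bar g_i=\frac{w(S_i,V\setminus S_i)}{\mathrm{vol}(S_i)}\le\rho,\qquad\qquad\lambda_k\le2\rho. \tag{1}$$

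For the second bound, apply $(a-b)^2\le2a^2+2b^2$ to each edge between clusters. This gives $x^\top\mathcal Lx\le2\rho\|x\|^2$ on the $k$-dimensional span of $H$, and the min-max principle applies.

### 2.3 Projections

If $X,Y\in\mathbb R^{n\times k}$ have orthonormal columns and $y_j$ is column $j$ of $Y$, then expanding the square gives

$$\|XX^\top-YY^\top\|_F^2=2k-2\|X^\top Y\|_F^2=2\sum_{j=1}^k\mathrm{dist}(y_j,X)^2. \tag{2}$$

Writing $\bar g_i$ in the eigenbasis shows that $\lambda_{k+1}\,\mathrm{dist}(\bar g_i,F)^2\le\bar g_i^\top\mathcal L\bar g_i\le\rho$. Hence

$$\|FF^\top-HH^\top\|_F^2\le 2k/\Upsilon. \tag{3}$$

## 3 Algorithm

Theorem 3.1 of Anonymous (2027) states an error of $O(\mathrm{vol}(G)/\Upsilon)$ and a running time of $O(k^4n+k^2m\log n+k^6)$. Like ours, that algorithm takes an iteration count $t$ as input. Equation (11) of that paper requires $t=\Omega(\log(n\Upsilon)/\log(1/\gamma))$ and takes this quantity to be $O(\log n)$. Its running time thus relies on the condition

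$$\frac{\log(n\Upsilon)}{\log(1/\gamma)}=O(\log n), \tag{$\star$}$$

which the printed theorem omits. We keep the dependence on $t$ visible.

**Theorem 3.1 (Main Result).** *Suppose that the optimal clusters of $G$ are almost-balanced and $\Upsilon\ge4$. Let $t\ge1$ be an integer with $\gamma^{2t}\le1/(n^7\Upsilon)$. The algorithm of Section 3.1 takes $O(kmt+k^2n\log n)$ time. With probability at least $1-1/n$, its output satisfies*

$$\sum_{i=1}^k\mathrm{vol}(A_i\triangle S_i)\le3456\cdot\frac{\mathrm{vol}(G)}{\Upsilon}$$

*after renumbering the clusters. In particular, under $(\star)$ one can take $t=O(\log n)$, and the running time is $O(km\log n+k^2n\log n)=O(k^2m\log n)$.*

### 3.1 Description of the Algorithm

Rescale the weights so that $\mathrm{vol}(G)=k$. This affects neither $\mathcal L$, nor $\Upsilon$, nor the relative error, and it gives $1/2\le\mathrm{vol}(S_i)\le2$. We use this normalization from now on.

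1. *Power method.* Draw $\Omega\in\mathbb R^{n\times k}$ with independent standard Gaussian entries. With $M\triangleq I-\mathcal L/2$, compute an orthonormal basis $\tilde F\in\mathbb R^{n\times k}$ of the column span of $M^t\Omega$.
2. *Embedding.* Map each vertex $u$ to $\tilde F(u)\triangleq\tilde F^\top e_u/\sqrt{d(u)}$, where $e_u$ is the standard basis vector.
3. *Candidate balls.* Draw $\ell\triangleq\lceil12k\ln n\rceil$ vertices independently, with probability proportional to degree. For each sampled $v$, form the *ball* $\{u\in V:\|\tilde F(u)-\tilde F(v)\|\le1/3\}$.
4. *Greedy rounding.* For $j=1,\dots,k$, choose a ball whose part outside $A_1\cup\dots\cup A_{j-1}$ has the largest volume, and call this possibly empty part $A_j$.
5. *Output.* Add all remaining vertices to $A_1$, and return $A_1,\dots,A_k$.

### 3.2 Further Discussion

The shortest earlier route we know to such a theorem combines Boutsidis et al. (2015), Macgregor & Sun (2022), and a fast constant-factor $k$-means algorithm. Besides the analysis of that algorithm, it needs singular value bounds for Gaussian matrices, four lemmas to separate the centers, a lower bound on the $k$-means cost, and a four-case argument that turns an assignment of clusters into a permutation. Here the Gaussian estimate is one-dimensional, the centers are orthogonal, and the greedy order supplies the permutation.

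The algorithm of Anonymous (2027) does need a condition such as $(\star)$. Take $k=2$ and join two equal three-dimensional cubic grids by one edge. Then $\rho=\Theta(1/n)$ and $\lambda_3=\Omega(n^{-2/3})$, so $\Upsilon=\Omega(n^{1/3})$. That algorithm builds its embedding from $O(1)$ columns of $M^t$. For $t=O(\log n)$ these vanish on all but $O(\log^3n)$ vertices, so they do not distinguish the grids.

Changing the matrix $M$ removes the condition. The following supplement uses a published Laplacian solver and plays no part in the proof of Theorem 3.1. It is proved in Appendix A.

**Theorem 3.2.** *Suppose that the optimal clusters are almost-balanced and $\Upsilon$ exceeds a universal constant. Given only $G$ and $k$, a randomized algorithm achieves $\sum_i\mathrm{vol}(A_i\triangle S_i)=O(\mathrm{vol}(G)/\Upsilon)$ in time $O(km\log n+k^2n\log n+kn\log^{2+o(1)}n)$. It succeeds with probability at least $1-1/n$, conditional on the success of the solver's preprocessing.*

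Theorem 3.1 gives the bound $O(k^4n+k^2m\log n+k^6)$ on every graph for which the original proof gives it. Theorem 3.2 extends that bound to all inputs with $km\ge n\log^{1+\varepsilon}n$, for any fixed $\varepsilon>0$. On sparser inputs violating $(\star)$, our running time may exceed it by a factor of $\log^{1+o(1)}n$. Neither paper establishes the printed running time in that remaining case.

## 4 Approximation Guarantee of the Algorithm

We derive Theorem 3.1 from three lemmas, whose proofs are in Appendix B. Write $P\triangleq\tilde F\tilde F^\top$ and $Q\triangleq HH^\top$.

### 4.1 Comparing $\tilde F$ with $F$ and $H$

The first lemma says that Step 1 finds the leading eigenspace of $M$.

**Lemma 4.1 (Power method).** *Let $M$ be any symmetric matrix with eigenvalues $\mu_1\ge\dots\ge\mu_n\ge0$, where $\mu_k>0$. Let $f_1,\dots,f_n$ be corresponding orthonormal eigenvectors, and $F=[f_1,\dots,f_k]$. With probability at least $1-1/(2n)$, the matrix $M^t\Omega$ has rank $k$, and the projection $P$ onto its column span satisfies*

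$$\|P-FF^\top\|_F^2\le2kn^7(\mu_{k+1}/\mu_k)^{2t}.$$

For $M=I-\mathcal L/2$ we have $\mu_{k+1}/\mu_k=\gamma$, and $\mu_k>0$ because $\lambda_k\le2\rho\le\lambda_{k+1}/2\le1$. By the choice of $t$, the lemma gives $\|P-FF^\top\|_F^2\le2k/\Upsilon$. Together with (3) and the triangle inequality, this yields

$$\|P-Q\|_F^2\le8k/\Upsilon. \tag{4}$$

### 4.2 Bounding the Misclassified Volume

The second lemma shows that, outside a set of small volume, the balls respect the clusters.

**Lemma 4.2 (Cores).** *Fix any $\tilde F\in\mathbb R^{n\times k}$ with orthonormal columns. With probability at least $1-1/(2n)$ over Step 3, there are possibly empty sets $C_i\subseteq S_i$, called cores, such that:*

- *(a) every ball meets at most one core;*
- *(b) every core is contained in some ball;*
- *(c) the remainder $R\triangleq V\setminus\bigcup_iC_i$ has $\mathrm{vol}(R)\le72\|P-Q\|_F^2$.*

The third lemma is purely combinatorial. It does not need $R$ to be smaller than a cluster, which is why a constant lower bound on $\Upsilon$ suffices.

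**Lemma 4.3 (Greedy rounding).** *If (a) and (b) hold, the cores can be renumbered so that the sets chosen in Step 4 satisfy*

$$\sum_{j=1}^k\mathrm{vol}(C_j\setminus A_j)\le2\,\mathrm{vol}(R).$$

Renumber the clusters along with their cores. Step 5 only enlarges $A_1$, so the inequality also holds for the output. Every vertex of $S_j\setminus A_j$ lies in $R$ or in $C_j\setminus A_j$. Since $\{A_j\}$ and $\{S_j\}$ are both partitions of $V$,

$$\sum_{j=1}^k\mathrm{vol}(A_j\triangle S_j)=2\sum_{j=1}^k\mathrm{vol}(S_j\setminus A_j)\le6\,\mathrm{vol}(R)\le432\,\|P-Q\|_F^2. \tag{5}$$

By (4) and $\mathrm{vol}(G)=k$, this is at most $3456\,\mathrm{vol}(G)/\Upsilon$. The two failure probabilities sum to at most $1/n$.

### 4.3 Running Time Analysis

Step 1 performs $kt$ matrix-vector products, each in $O(m)$ time, followed by Gram–Schmidt orthonormalization in $O(k^2n)$ time. Sampling and listing the balls takes $O(\ell nk)$ time, and each of the $k$ greedy rounds takes $O(\ell n)$ time. The total is $O(kmt+k^2n\log n)$, which completes the proof of Theorem 3.1. ∎

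## A Omitted Details from Section 3

To prove Theorem 3.2 we run the power method on an approximate inverse, as Spielman & Teng (2014, Section 7) do for a single eigenvector.

**Lemma A.1** (Kyng et al., 2016, Theorem 1.2, in the operator form of their Lemma 3.3)**.** *There is a universal constant $c\ge1$ with the following property. Given a positive definite, symmetric, diagonally dominant $K\in\mathbb R^{n\times n}$ with $O(m)$ nonzero entries, a randomized algorithm constructs in $O(m\log n+n\log^{2+o(1)}n)$ time a symmetric linear operator $W$ with $K/c\preceq W^{-1}\preceq cK$. Applying $W$ to a vector takes $O(m+n\log^{1+o(1)}n)$ time.*

*Proof of Theorem 3.2.* Assume $\Upsilon\ge9c^4$. Let $\sigma$ be the smallest edge weight divided by $\mathrm{vol}(G)$. Some edge leaves a cluster, so $0<\sigma\le\rho$. Apply Lemma A.1 to $K=(1+\sigma)D-A$, and run the algorithm with $M=D^{1/2}WD^{1/2}$ and $t=1+\lceil7\ln n\rceil$. The running time follows from Lemma A.1 and Section 4.3.

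The matrix $\mathcal L'\triangleq M^{-1}$ satisfies $(\mathcal L+\sigma I)/c\preceq\mathcal L'\preceq c(\mathcal L+\sigma I)$. Let $\lambda_1'\le\dots\le\lambda_n'$ be its eigenvalues, and let $F'$ consist of its bottom $k$ orthonormal eigenvectors. By (1) and the min-max principle,

$$\lambda'_k\le3c\rho,\qquad\lambda'_{k+1}\ge\lambda_{k+1}/c,\qquad\bar g_i^\top\mathcal L'\bar g_i\le2c\rho.$$

The last two bounds give $\mathrm{dist}(\bar g_i,F')^2\le2c^2/\Upsilon$, so $\|F'F'^\top-Q\|_F^2\le4c^2k/\Upsilon$ by (2). The first two show that the eigenvalues of $M$ satisfy

$$\mu_{k+1}/\mu_k=\lambda_k'/\lambda_{k+1}'\le3c^2/\Upsilon\le\Upsilon^{-1/2}.$$

Lemma 4.1 then gives $\|P-F'F'^\top\|_F^2\le2kn^7\Upsilon^{-t}\le2k/\Upsilon$. Hence $\|P-Q\|_F^2=O(k/\Upsilon)$, and (5) finishes the proof. □

## B Omitted Details from Section 4

### B.1 Proof of Lemma 4.1

The vectors $\omega_i\triangleq\Omega^\top f_i$, for $1\le i\le n$, are independent standard Gaussian vectors in $\mathbb R^k$. The rows $\mu_i^t\omega_i^\top$ of $F^\top M^t\Omega$ are almost surely linearly independent, so $M^t\Omega$ has rank $k$.

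Fix $j\le k$. Condition on the $k-1$ vectors $\omega_i$ with $i\le k$ and $i\ne j$, and choose a unit vector $z$ orthogonal to them. Put $a_i\triangleq\langle\omega_i,z\rangle$. Then $a_j,a_{k+1},\dots,a_n$ are independent standard Gaussians, and the column span of $M^t\Omega$ contains

$$\frac{M^t\Omega z}{\mu_j^t\,a_j}=f_j+\sum_{i>k}\left(\frac{\mu_i}{\mu_j}\right)^t\frac{a_i}{a_j}\,f_i.$$

Each ratio $a_i/a_j$ has the Cauchy density $1/(\pi(1+x^2))$, so its absolute value exceeds $n^3$ with probability at most $n^{-3}$. Over all $j$ there are $k(n-k)\le n^2/4$ ratios. With probability at least $1-1/(2n)$ none of them is this large, and then for every $j\le k$,

$$\mathrm{dist}(f_j,M^t\Omega)^2\le n\cdot n^6\,(\mu_{k+1}/\mu_k)^{2t}.$$

Now apply (2). □

### B.2 Proof of Lemma 4.2

For $u\in S_i$, consider the rescaled columns

$$x_u\triangleq\frac{Pe_u}{\sqrt{d(u)}}=\tilde F\cdot\tilde F(u),\qquad p_i\triangleq\frac{Qe_u}{\sqrt{d(u)}}=\frac{\bar g_i}{\sqrt{\mathrm{vol}(S_i)}}.$$

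Since $\tilde F$ has orthonormal columns, $\|x_u-x_v\|=\|\tilde F(u)-\tilde F(v)\|$. The vectors $p_i$ are orthogonal with squared length at least $1/2$, so $\|p_i-p_j\|\ge1$ for $i\ne j$. Summing over columns gives

$$\sum_{i=1}^k\sum_{u\in S_i}d(u)\,\|x_u-p_i\|^2=\|P-Q\|_F^2.$$

Hence the sets $T_i\triangleq\{u\in S_i:\|x_u-p_i\|<1/6\}$ satisfy $\sum_i\mathrm{vol}(S_i\setminus T_i)\le36\|P-Q\|_F^2$. Let $C_i\triangleq T_i$ if $\mathrm{vol}(T_i)\ge\mathrm{vol}(S_i)/2$, and $C_i\triangleq\emptyset$ otherwise. In both cases $\mathrm{vol}(S_i\setminus C_i)\le2\,\mathrm{vol}(S_i\setminus T_i)$, which proves (c).

A ball meeting two cores $C_i$ and $C_j$ would give $\|p_i-p_j\|<\frac16+\frac23+\frac16=1$. This proves (a).

A nonempty core has volume at least $1/4$, out of a total volume of $k$. All $\ell$ samples therefore miss it with probability at most $e^{-\ell/(4k)}\le n^{-3}$. So with probability at least $1-k/n^3\ge1-1/(2n)$, every nonempty core contains a sample. A core has diameter less than $1/3$, so it lies in the ball of that sample. This proves (b). □

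### B.3 Proof of Lemma 4.3

Let $J$ be the set of rounds $j$ in which $A_j$ meets a core that no earlier set has met. By (a), each round in $J$ meets exactly one core, and these cores are distinct. Renumber so that round $j\in J$ meets $C_j$. The cores that are never met receive the indices outside $J$.

For every $j$, the core $C_j$ is now disjoint from $A_1,\dots,A_{j-1}$. By (b), some ball contains it, so the greedy choice ensures

$$\mathrm{vol}(C_j)\le\mathrm{vol}(A_j). \tag{6}$$

Subtracting $\mathrm{vol}(C_j\cap A_j)$ gives $\mathrm{vol}(C_j\setminus A_j)\le\mathrm{vol}(A_j\setminus C_j)$. For $j\in J$, the sets $A_j\setminus C_j$ are disjoint subsets of $R$, and therefore

$$\sum_{j\in J}\mathrm{vol}(C_j\setminus A_j)\le\mathrm{vol}(R).$$

Moreover, the disjoint sets $A_1,\dots,A_k$ all lie in $R\cup\bigcup_{j\in J}C_j$. Summing (6) over all $j$ gives $\sum_{j=1}^k\mathrm{vol}(C_j)\le\mathrm{vol}(R)+\sum_{j\in J}\mathrm{vol}(C_j)$, that is,

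$$\sum_{j\notin J}\mathrm{vol}(C_j)\le\mathrm{vol}(R).$$

Adding the last two displayed inequalities proves the lemma. □
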